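# Finite ensemble prediction in the normal mean model

Claude

*Autonomous unpublished manuscript*

Bootstrap predictive distributions improve on the plug-in distribution by averaging plug-in distributions. In practice only a finite number $T$ of them is averaged, and Fushiki, Komaki and Aihara left open how large $T$ should be. We study this question for the $m$-dimensional normal mean model with identity covariance and $N$ observations, allowing arbitrary weights and arbitrary dependence among the $T$ members. For large $N$, the greatest possible reduction of the maximum Kullback–Leibler risk is of order $\min\{m/N^2,\ N^{-1}\log(1+T/N)\}$, uniformly in $m$ and $T\ge2$. We find its exact asymptotic value, except when $m$ and $T$ are both of order $N$ and $m<T-1$. The value changes form at $T=N^3$. When $T/N\to\infty$, it is attained by the parametric bootstrap with a suitable resample size.

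*Keywords:* bagging; bootstrap predictive distribution; ensemble size; finite normal mixture; Kullback–Leibler divergence; minimax risk

## 1. Introduction

Consider independent observations $x_1,\dots,x_N$ from the normal distribution $N_m(\omega,I)$, with density $p(x;\omega)$ and unknown $\omega\in\mathbb R^m$. A further observation $x_{N+1}$ is to be predicted by a density $\hat p$. Following Aitchison (1975), we use the risk

$$R(\omega,\hat p)=\mathrm E\,D\{p(\cdot\,;\omega)\|\hat p\},\qquad D(p\|q)=\int p\log\frac pq .$$

The plug-in distribution $p(\cdot\,;\bar x)$ has risk $m/(2N)$.

Harris (1989) proposed averaging the plug-in distribution over the parametric bootstrap. For regular models of fixed dimension, Fushiki *et al.* (2004) showed that this lowers the risk by the term of order $N^{-2}$ identified by Komaki (1996). Fushiki *et al.* (2005) obtained the same improvement for the nonparametric bootstrap, that is, for bagging (Breiman 1996). In our model Harris's distribution is $N_m(\bar x,(1+1/N)I)$, which is minimax (see George *et al.* 2006). Its improvement is

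$$\Delta_\infty=\frac m2\Big\{\frac1N-\log\Big(1+\frac1N\Big)\Big\}\sim\frac m{4N^2}.$$

These results concern the full bootstrap average. Fushiki *et al.* (2005) used $T=5000$ replicates in their experiments and left the choice of $T$ as an open problem.

We ask how much of the improvement can be obtained by any mixture of $T$ plug-in distributions, however it is constructed. Let $\Delta(m,N,T)$ be the largest reduction of the maximum risk that such a mixture can achieve. We prove that, for large $N$ and all $m\ge1$ and $T\ge2$,

$$\Delta(m,N,T)\asymp\min\Big\{\frac m{N^2},\ \frac1N\log\Big(1+\frac TN\Big)\Big\}.\tag{1}$$

Theorem 8 gives the exact constants, except when $m$ and $T$ are both of order $N$ and $m<T-1$. If $m=o(N)$, then $m+1$ members asymptotically give the whole improvement. If $m/N\to\infty$, then any fixed fraction of it requires $T=N\exp\{\Theta(m/N)\}$, and we find the constant in the exponent. Balanced resampling, reweighting and quadrature cannot avoid this cost.

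Earlier work on ensemble size mostly fixes the way in which members are generated. For example, Cannings and Samworth (2017) expanded the error for large $T$, and Mattei and Garreau (2025) studied its monotonicity in $T$. Wu and Verdú (2010) and Ma *et al.* (2024) studied the best approximation by $T$ normal components, with sharp rates in one dimension.

The closest results in high dimension concern channel resolvability (Han and Verdú 1993). There the critical value of $\log T$ is, to first order, a mutual information, here $(m/2)\log(1+1/N)$. This agrees with our result when $m\gg N\log N$. In lower dimension, the size of the approximation error determines the answer. For randomly drawn components, an exponential error bound is due to Hayashi (2011), and Bastani Parizi *et al.* (2017) showed that its exponent is exact for random codes on discrete channels. Our bootstrap calculation produces the same exponent. The main new step is a matching converse for every choice of normal components and weights (Theorem 2).

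Section 2 defines finite ensembles and reduces the minimax problem to an approximation problem. Section 3 proves the converse inequality, and Section 4 evaluates the risk. Examples and a discussion follow in Sections 5 and 6.

## 2. Finite ensemble predictive distributions

Throughout, $N,T\ge2$, $\varepsilon=1/N$ and $k=\min(m,T-1)$. We write $\phi$ for the standard normal distribution on $\mathbb R^m$, and let $Z\sim\phi$ and $X=\sqrt{1+\varepsilon}\,Z$. We put

$$\psi(a)=e^a-1-a.$$

The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

**Definition.** *A $T$-ensemble is a predictive distribution*

$$\hat p=\sum_{t=1}^Tw_t\,p(\cdot\,;\omega_t),\qquad w_t\ge0,\quad\sum_tw_t=1,$$

*in which the $w_t$ and $\omega_t$ are measurable functions of the observations and of auxiliary random numbers. The optimal improvement is*

$$\Delta=\Delta(m,N,T)=\frac m{2N}-\inf_{\hat p}\sup_\omega R(\omega,\hat p),$$

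*where the infimum is over all $T$-ensembles.*

The Monte Carlo versions of both bootstrap predictive distributions are $T$-ensembles. For weights $w$ and vectors $u_1,\dots,u_T\in\mathbb R^m$, put

$$F(w,u)=\mathrm E\log\sum_tw_t\exp\big(\langle u_t,X\rangle-|u_t|^2/2\big).$$

**Lemma 1.** *The ensemble with fixed weights $w_t$ and centres $\bar x+u_t$ has constant risk $m/(2N)-F(w,u)$. Moreover, $\Delta=\sup_{w,u}F(w,u)$. In particular, $\Delta$ is non-negative and non-decreasing in $m$ and $T$.*

**Proof.** The first assertion holds because $x_{N+1}-\bar x$ is distributed as $X$. It gives $\Delta\ge\sup F$.

For the converse, take the prior $N_m(0,vI)$ and let $\varepsilon'=1/(N+v^{-1})<\varepsilon$. The plug-in distribution at the posterior mean $\bar\omega$ has Bayes risk $m\varepsilon'/2$. Given the observations, $x_{N+1}-\bar\omega\sim N_m(0,(1+\varepsilon')I)$.

Condition on the observations and the random numbers. An ensemble then improves on this plug-in distribution by $F(w,(\omega_t-\bar\omega)_t)$, computed with $\varepsilon'$ in place of $\varepsilon$. The integrand of $F$ is convex in $X$, so $F$ is non-decreasing in $\varepsilon$. Every $T$-ensemble therefore has Bayes risk at least $m\varepsilon'/2-\sup F$. Let $v\to\infty$. □

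## 3. A lower bound for the divergence of finite normal mixtures

### 3.1. Variance and second derivatives

For $0\le\rho\le1$, let $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,Z'$, where $Z'$ is an independent copy of $Z$. If $f$ has a bounded Lipschitz gradient, then

$$\operatorname{var}f(Z)\ge\int_0^1(1-\rho)\,\mathrm E\operatorname{tr}\{\nabla^2f(Z)\nabla^2f(Z_\rho)\}\,\mathrm d\rho.\tag{2}$$

To see this, let $f=\sum_jf_j$ be the Hermite expansion by degree. The expectation in (2) equals $\sum_{j\ge2}j(j-1)\rho^{j-2}\mathrm Ef_j^2$, so the integral equals $\sum_{j\ge2}\mathrm Ef_j^2$. This representation and its use for convex functions are known; see Hu (1997) and Houdré *et al.* (1998).

### 3.2. The contribution of each component

Let $q=\sum_t\pi_tN_m(\mu_t,I)$ be any finite mixture with positive weights, and write

$$a_t=|\mu_t|^2,\qquad L_t(z)=e^{\langle\mu_t,z\rangle-a_t/2},\qquad L=\frac q\phi=\sum_t\pi_tL_t.$$

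For $y>0$, define $\ell_t=\min(\pi_tL_t,\ y/a_t^2)$ and

$$I_t(y)=a_t^2\int_0^1(1-\rho)\,\mathrm E\{\ell_t(Z)\ell_t(Z_\rho)\}\,\mathrm d\rho,$$

with $y/0=\infty$. For given $y$, this number depends only on $\pi_t$ and $a_t$. The next theorem shows that no arrangement of the components can cancel these contributions.

**Theorem 2.** *For every finite mixture $q$ as above, every $y>0$ and every $B>1$,*

$$\sum_tI_t(y)\le\Big(2B+\frac{yB}{B-1-\log B}\Big)D(\phi\|q).$$

**Proof.** Let $g(x)=x-1-\log x$. Since $\mathrm EL(Z)=1$, we have $K:=D(\phi\|q)=\mathrm E\,g(L(Z))$. Define

$$h(x)=\begin{cases}x,&x\le B,\\ B+B\log(x/B),&x>B,\end{cases}\qquad f=h(L).$$

We claim that $(h-1)^2\le2Bg$. For $x\le1$ this follows from $g(x)\ge(x-1)^2/2$. For $x\ge1$ it follows by integrating $2(h-1)h'\le2(x-1)B/x=2Bg'$. Hence

$$\operatorname{var}f(Z)\le2BK.\tag{3}$$

Since $g(x)/x$ increases for $x>1$, we also have

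$$\mathrm E\{L(Z);\,L(Z)\ge B\}\le BK/g(B).\tag{4}$$

The function $\log L$ is convex, with bounded first and second derivatives. The function $v\mapsto h(e^v)$ is convex and increasing, with a bounded Lipschitz derivative. Thus $f$ is convex and (2) applies. By convexity, the trace in (2) is non-negative almost surely.

On the open set $\{L<B\}$ we have $\nabla^2f=\sum_t\pi_tL_t\mu_t\mu_t^{\top}$. If $L(Z)<B$ and $L(Z_\rho)<B$, the trace is therefore

$$\sum_{s,t}\pi_sL_s(Z)\,\pi_tL_t(Z_\rho)\langle\mu_s,\mu_t\rangle^2\ \ge\ \sum_ta_t^2\ell_t(Z)\ell_t(Z_\rho)=:U.$$

Here we kept only the diagonal terms, as in the bound of Welch (1974). The definition of $\ell_t$ also gives $U\le y\min\{L(Z),L(Z_\rho)\}$ everywhere. Consequently, almost surely,

$$U\le\operatorname{tr}\{\nabla^2f(Z)\nabla^2f(Z_\rho)\}+yL(Z)1_{\{L(Z)\ge B\}}+yL(Z_\rho)1_{\{L(Z_\rho)\ge B\}}.$$

Take expectations, integrate against $(1-\rho)\,\mathrm d\rho$, and use (2)–(4). □

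We need two estimates of $I_t$.

**Lemma 3.** (a) *For fixed $y$ and $R$, we have $I_t(y)\ge\{1-o(1)\}\pi_t^2\psi(a_t)$ as $\pi_t\to0$, uniformly in $a_t\le R$.*

(b) *If $1\le a_t\le2\log(1/\pi_t)$, there is an $s\in[0,1]$ such that*

$$I_t(1)\ge c\,a_t^{-9/2}\,\pi_t^{1+s}\,e^{s(1+s)a_t/2}.$$

**Proof.** We omit the index $t$ from $\pi_t$, $a_t$ and $\mu_t$, and assume $a>0$. Put $\xi=\langle\mu,Z\rangle/\sqrt a$ and $\xi_\rho=\langle\mu,Z_\rho\rangle/\sqrt a$.

(a) We have $\mathrm E\{L_t(Z)L_t(Z_\rho)\}=e^{\rho a}$. Under the distribution tilted by this product, $\xi$ and $\xi_\rho$ are normal with variance one and mean $(1+\rho)\sqrt a\le2\sqrt R$. The tilted probability that either truncation in $\ell_t(Z)\ell_t(Z_\rho)$ is active therefore tends to zero, uniformly in $\rho$ and $a\le R$. The assertion follows from $a^2\int_0^1(1-\rho)e^{\rho a}\mathrm d\rho=\psi(a)$.

(b) Take

$$s=\min\{1,\ a^{-1}\log(1/\pi)-1/2\},\qquad x=(1+s)\sqrt a.$$

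Then $s\ge0$ and $\pi e^{(s+1/2)a}\le1$, with equality if $s<1$. Hence $\ell_t(Z)\ge a^{-2}\pi e^{(s+1/2)a}$ when $\xi\ge x$, and likewise for $Z_\rho$.

For $1-1/a\le\rho<1$ we have $x(1-\rho)/\sqrt{1-\rho^2}\le2$, so

$$\Pr(\xi\ge x,\ \xi_\rho\ge x)\ge\Pr(\xi\ge x)\Pr(\xi\ge2)\ge ca^{-1/2}e^{-x^2/2}.$$

Since $a^2\int_{1-1/a}^1(1-\rho)\,\mathrm d\rho=1/2$, we obtain

$$I_t(1)\ge ca^{-9/2}\pi^2e^{(2s+1)a-(1+s)^2a/2}
=ca^{-9/2}\pi^{1+s}e^{s(1+s)a/2}\big\{\pi e^{(s+1/2)a}\big\}^{1-s}.$$

The last factor equals one. □

## 4. Risk evaluation

The answer is expressed through

$$\Gamma(a)=\frac{\varepsilon a}2-\frac{a^2}{4m},\qquad A=\max_{0<s\le1}\frac{2(s\log T-\log N)}{s(1+s)}.\tag{5}$$

Here $a$ represents the mean squared displacement of the members from $\bar x$. We shall see that $\Gamma(a)$ is approximately the improvement given by infinitely many members, and that $A$ is the largest displacement that $T$ members can afford when $T/N\to\infty$.

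Put $d=\sqrt{\log(NT)}-\sqrt{\log N}$. The ratio in (5) equals $2\{\log(NT)/(1+s)-(\log N)/s\}$, and is maximized at $s_*=\min(1,\sqrt{\log N}/d)$. Thus

$$A=\begin{cases}\log(T/N),&T\le N^3,\\[2pt] 2\big\{\sqrt{\log(NT)}-\sqrt{\log N}\big\}^2,&T\ge N^3.\end{cases}\tag{6}$$

### 4.1. Bounds for arbitrary ensembles

The first lemma uses the variational representation familiar from rate-distortion theory (see Rose 1994).

**Lemma 4.** *Suppose that $F=F(w,u)\ge0$. There is a mixture $q=\sum_t\pi_tN_m(\mu_t,I)$ with at most $T$ components such that, with $a_t=|\mu_t|^2$ and $\bar a=\sum_t\pi_ta_t$,*

$$F\le\frac{\varepsilon\bar a}2-D(\phi\|q),\qquad F\le\frac{\varepsilon\bar a}2-\frac{\bar a^2}{4k},\tag{7}$$

$$a_t\le2\log\frac1{\pi_t},\qquad\bar a\le2\min(\varepsilon k,\ \log T),\qquad\sum_t(\pi_ta_t)^2\le2\varepsilon\bar a.\tag{8}$$

**Proof.** Discard any zero weights. Draw an index $J$ with conditional probabilities

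$$\Pr(J=t\mid X)=r_t(X)\propto w_t\exp(\langle u_t,X\rangle-|u_t|^2/2).$$

Let $\pi_t=\Pr(J=t)$, let $P_t$ be the distribution of $Z$ given $J=t$, and let $\mu_t$ be its mean. Then $\mathrm dP_t/\mathrm d\phi=r_t/\pi_t$, and

$$F=\mathrm E\Big\{\langle u_J,X\rangle-\frac{|u_J|^2}2\Big\}-\mathrm E\log\frac{r_J(X)}{w_J}
\le\frac{(1+\varepsilon)\bar a}2-\sum_t\pi_tD(P_t\|\phi).$$

The inequality follows by completing the square and dropping $D(\pi\|w)\ge0$.

Put $D_t=D\{P_t\|N_m(\mu_t,I)\}$. Then

$$a_t/2+D_t=D(P_t\|\phi)\le\log(1/\pi_t).$$

This gives the first bound in (8), the bound $\bar a\le2\log T$, and

$$F\le\varepsilon\bar a/2-\sum_t\pi_tD_t.\tag{9}$$

Joint convexity of the divergence gives $\sum_t\pi_tD_t\ge D(\phi\|q)$, which proves the first bound in (7).

Next let $S=\sum_t\pi_t\mu_t\mu_t^\top$. The vector $Z-\mu_J$ has mean zero and covariance $I-S$. Among distributions with these moments, the normal has the least divergence from $\phi$. Translating each $P_t$ by $-\mu_t$ and using convexity, we get

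$$\sum_t\pi_tD_t\ge\tfrac12\{-\operatorname{tr}S-\log\det(I-S)\}\ge\tfrac14\operatorname{tr}S^2.$$

Since $\sum_t\pi_t\mu_t=0$, the rank of $S$ is at most $k$, so $\operatorname{tr}S^2\ge\bar a^2/k$. Also $\operatorname{tr}S^2\ge\sum_t(\pi_ta_t)^2$. The remaining assertions follow from (9) and $F\ge0$. □

In particular, for all $m$, $N$ and $T$,

$$\Delta\le\min\Big\{\frac k{4N^2},\ \frac{\log T}N\Big\}.\tag{10}$$

To go further, we use Theorem 2 to show that components with $a_t$ much larger than $A$ contribute little to $\bar a$.

**Lemma 5.** *Let $\kappa\ge1$, $0<\delta\le1$ and $\eta=\delta/(16\kappa)$. Suppose that $T\le N^\kappa$ and $R\ge\max\{1,(1+\delta)A\}$. Then the mixture of Lemma 4 satisfies*

$$\sum_{t:\,a_t\ge R}\pi_ta_t\le C_\eta(1+\bar a)e^{-\eta R/2},$$

*where $C_\eta$ depends only on $\eta$.*

**Proof.** The indices with $a_t\ge R$ and $\pi_t\le e^{-\eta a_t}/T$ contribute at most $\sup_{a\ge R}ae^{-\eta a}$.

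Let $H$ be the set of the other indices with $a_t\ge R$. For $t\in H$, write $a=a_t$ and $\lambda=\log(1/\pi_t)$. Then $\lambda\le\log T+\eta a$. Since $a\le2\lambda$, it follows that $a\le4\kappa\log N$. We claim that

$$s\lambda-s(1+s)a/2\le\log N-\eta a\qquad(0\le s\le1).\tag{11}$$

If $s\le1/(2\kappa)$, the left-hand side is at most $s\log T\le\frac12\log N$, while $\eta a\le\frac14\log N$. If $s\ge1/(2\kappa)$, we use $a-A\ge\delta a/2$ together with the inequality $s\log T\le\log N+s(1+s)A/2$ from (5). The left-hand side is then at most

$$\log N+\eta a-\frac{s(1+s)}2(a-A)\le\log N+\eta a-\frac{\delta a}{8\kappa}=\log N-\eta a.$$

This proves (11).

By Lemma 3(b) and (11), $I_t(1)\ge c\varepsilon\pi_ta_t^{-9/2}e^{\eta a_t}$ for $t\in H$. By (7), $D(\phi\|q)\le\varepsilon\bar a/2$. Theorem 2 with $y=1$ and $B=2$ now gives

$$\sum_{t\in H}\pi_ta_t^{-9/2}e^{\eta a_t}\le C\bar a.$$

Hence $\sum_{t\in H}\pi_ta_t\le C\bar a\sup_{a\ge R}a^{11/2}e^{-\eta a}$, and the lemma follows. □

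### 4.2. Two constructions

The first construction places the members at the vertices of a regular simplex, as in cubature formulae of degree two (Stroud 1960). Choose unit vectors $e_1,\dots,e_{k+1}\in\mathbb R^m$ with $\langle e_s,e_t\rangle=-1/k$ for $s\ne t$. Put

$$V(a)=\frac{\psi(a)+k\psi(-a/k)}{k+1}.$$

**Lemma 6.** *Let $u_t=\sqrt a\,e_t$ and $w_t=1/(k+1)$ for $t\le k+1$. If $N\to\infty$, $a=O(1)$ and $a=O(\varepsilon k)$, then*

$$F(w,u)\ge\frac{\varepsilon a}2-\frac12V((1+\varepsilon)a)-o(\varepsilon a).$$

**Proof.** Let

$$G_\alpha(z)=\frac1{k+1}\sum_t\exp(\sqrt\alpha\langle e_t,z\rangle-\alpha/2).$$

Then $G_\alpha(Z)$ has mean one and variance $V(\alpha)$, which is $O(\alpha^2/k)$ for bounded $\alpha$. With $\alpha=(1+\varepsilon)a$, we have $F=\mathrm E\log\Lambda$, where $\Lambda=e^{\varepsilon a/2}G_\alpha(Z)$.

Nelson's (1973) inequality states that $\|\mathrm E\{f(Z_\rho)\mid Z\}\|_4\le\|f(Z)\|_2$ for $\rho=1/\sqrt3$. For this $\rho$, $\mathrm E\{G_{3\alpha}(Z_\rho)\mid Z\}=G_\alpha(Z)$. Therefore $\|G_\alpha(Z)-1\|_4^2\le V(3\alpha)=O(\varepsilon a)$. It follows that

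$$\mathrm E(\Lambda-1)\ge\frac{\varepsilon a}2,\qquad\mathrm E(\Lambda-1)^2=V(\alpha)+O(\varepsilon^2a^2),\qquad\mathrm E|\Lambda-1|^3=O\{(\varepsilon a)^{3/2}\}.$$

Since $\sum_te_t=0$, Jensen's inequality gives $\Lambda\ge e^{-a/2}$, which is bounded away from zero. Thus

$$\log\Lambda\ge(\Lambda-1)-(\Lambda-1)^2/2-O(1)|\Lambda-1|^3.$$

Taking expectations completes the proof. □

The second construction is the parametric bootstrap with resample size $M\ge N$. Its weights are $1/T$, and its centres are $\bar x+u_t$ with independent $u_t\sim N_m(0,I/M)$. By Lemma 1, its improvement is $\mathrm EF(w,u)$ at every $\omega$.

**Lemma 7.** *Let $a=m/M$. If $N$ exceeds an absolute constant and $T\ge3$, then for every $s\in(0,1]$,*

$$\mathrm EF(w,u)\ge(1-C\varepsilon)\Gamma(a)-Ca\,T^{-s}\exp\{(1+C\varepsilon)s(1+s)a/2\}.$$

**Proof.** Put $\sigma=1/M\le\varepsilon$, and let $\bar p$ be the density of $N_m(0,(1+\sigma)I)$. Given $X$, the variables $W_t=p(X;u_t)/\bar p(X)$ are independent and identically distributed with mean one. Let $\bar W$ be their average. With $g(x)=x-1-\log x$,

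$$\mathrm EF=\mathrm E\log\frac{\bar p(X)}{p(X;0)}-\mathrm E\,g(\bar W).$$

The first term is

$$\frac m2\Big\{\frac{(1+\varepsilon)\sigma}{1+\sigma}-\log(1+\sigma)\Big\}=\Gamma(a)+O(\varepsilon^2a),$$

and $\Gamma(a)\ge\varepsilon a/4$. It remains to bound $\mathrm E\,g(\bar W)$.

Put $Y=\sigma|X|^2+\varepsilon a$, $r=1+s$ and $\theta=s(1+s)/2$. Gaussian integration gives

$$\log\mathrm E(W_1^r\mid X)=\frac m2\{r\log(1+\sigma)-\log(1+r\sigma)\}+\frac{\theta\sigma|X|^2}{(1+\sigma)(1+r\sigma)}\le\theta Y,\tag{12}$$

$$\mathrm E(-\log W_1\mid X)=\frac m2\{\sigma-\log(1+\sigma)\}+\frac{\sigma|X|^2}{2(1+\sigma)}\le Y.$$

Since $\log^+W_1\le W_1$, the second bound gives $\mathrm E(\log^-W_1\mid X)\le1+Y$.

For independent centred variables $\xi_i$ and $1\le r\le2$, von Bahr and Esseen (1965) proved that $\mathrm E|\sum\xi_i|^r\le2\sum\mathrm E|\xi_i|^r$. Write $Q=T^{-s}\mathrm E(|W_1-1|^r\mid X)$. Since $g(x)\le C|x-1|^r$ for $x\ge1/2$,

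$$\mathrm E\{g(\bar W);\ \bar W\ge1/2\mid X\}\le CQ.$$

On the event $\bar W<1/2$, we have $g(\bar W)\le-\log\bar W\le T^{-1}\sum_t\log^-W_t$. By symmetry and independence,

$$\mathrm E\{g(\bar W);\ \bar W<1/2\mid X\}\le\mathrm E(\log^-W_1\mid X)\Pr\Big(\sum_{t\ge2}W_t<\frac T2\,\Big|\,X\Big)\le C(1+Y)Q.$$

The last step uses Markov's inequality and the same moment inequality. Hence

$$\mathrm E\,g(\bar W)\le CT^{-s}\,\mathrm E\{(1+Y)|W_1-1|^r\}.\tag{13}$$

For small $\varepsilon$, the chi-squared moment generating function gives $\mathrm Ee^{\theta Y}\le e^{(1+C\varepsilon)\theta a}$. Under the distribution tilted by $e^{\theta Y}$, the vector $X$ is centred normal with covariance at most $2I$. So the first two moments of $Y$ under that distribution are at most $Ca$ and $Ca^2$.

If $a\ge1$, use $|W_1-1|^r\le1+W_1^r$ and (12). The expectation on the right of (13) is then at most

$$2\mathrm E\{(1+Y)e^{\theta Y}\}\le Ca\,e^{(1+C\varepsilon)\theta a}.$$

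If $a<1$, apply (13) with $s=1$ and use $\operatorname{var}(W_1\mid X)\le e^Y-1\le Ye^Y$. This gives $\mathrm E\,g(\bar W)\le Ca/T$, which implies the required bound for every $s$. □

### 4.3. The optimal improvement

**Theorem 8.** *In the model $N_m(\omega,I)$, let $N\to\infty$, and let $m\ge1$ and $T\ge2$ depend on $N$.*

(i) *If $\min(m,T-1)=o(N)$, then*

$$\Delta\sim\frac{\min(m,T-1)}{4N^2}.$$

(ii) *If $T/N\to\tau\in(0,\infty)$ and $m\ge T-1$, then*

$$\Delta\sim\frac{(1+\tau)\log(1+\tau)-\tau}{2\tau N}.$$

(iii) *If $T/N\to\infty$, then, with $A$ given by (6),*

$$\Delta\sim\frac b{2N}-\frac{b^2}{4m},\qquad b=\min\Big(\frac mN,\ A\Big).$$

*The values in* (i) *and* (ii) *are asymptotically attained by a regular simplex. The value in* (iii) *is asymptotically attained by the parametric bootstrap with a suitable resample size $M\sim m/b$.*

**Proof.** For the upper bounds it suffices, by Lemma 1, to consider $F\ge0$. We use the mixture of Lemma 4. All estimates are uniform in $(w,u)$.

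(i) The upper bound is (10). For the lower bound, apply Lemma 6 with $a=\varepsilon k\to0$. Then $V((1+\varepsilon)a)\sim a^2/(2k)=\varepsilon a/2$, so $F\ge\{1-o(1)\}\varepsilon^2k/4$.

(ii) For the lower bound, apply Lemma 6 with $a=\log(1+\tau)$. Here $V((1+\varepsilon)a)\sim\varepsilon\psi(a)/\tau$, which gives the stated value.

For the upper bound, note that $A$ is bounded. By (7) and (8), $\bar a=O(1)$ and $K:=D(\phi\|q)=O(\varepsilon)$. Fix $\zeta>0$. By Lemma 5 with $\kappa=2$ and $\delta=1$, there is a fixed $R$ such that $\sum_{a_t\ge R}\pi_ta_t\le\zeta$ for large $N$.

At most $\varepsilon^{-1/2}$ indices have $\pi_t>\sqrt\varepsilon$. By (8) and the Cauchy–Schwarz inequality, they contribute $O(\varepsilon^{1/4})$ to $\bar a$. Let

$$G=\{t:\ a_t<R,\ \pi_t\le\sqrt\varepsilon\}.$$

In Theorem 2, choose first $B$ close to one and then $y$ small. By Lemma 3(a), for large $N$,

$$\sum_{t\in G}\pi_t^2\psi(a_t)\le(2+\zeta)K.$$

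The first bound in (7) now yields

$$F\le\frac12\sum_{t\in G}\{\varepsilon\pi_ta_t-\pi_t^2\psi(a_t)\}+C_\tau\zeta\varepsilon+o(\varepsilon),\tag{14}$$

where $C_\tau$ depends only on $\tau$. Direct maximization gives

$$\max_{a\ge0}\{\varepsilon\pi a-\pi^2\psi(a)\}=\varepsilon\int_0^1\pi\log(1+s\varepsilon/\pi)\,\mathrm ds.$$

The right-hand side is concave and increasing in $\pi$, and tends to zero with $\pi$. There are at most $T$ weights, and their sum is at most one. Hence the sum in (14) is at most $\varepsilon\int_0^1\log(1+s\varepsilon T)\,\mathrm ds$. Letting $N\to\infty$ and then $\zeta\to0$, we obtain

$$\limsup N\Delta\le\frac12\int_0^1\log(1+s\tau)\,\mathrm ds=\frac{(1+\tau)\log(1+\tau)-\tau}{2\tau}.$$

(iii) Here $A\ge\log(T/N)\to\infty$. We first show that

$$\bar a\le\{1+o(1)\}A.\tag{15}$$

Passing to subsequences, we may assume that $\log T/\log N$ either tends to infinity or is bounded. In the first case $A\sim2\log T$, and (15) follows from (8). In the second case, Lemma 5 with $R=(1+\delta)A$ gives $\bar a\le(1+\delta)A+o(1+\bar a)$ for each fixed $\delta\in(0,1]$. This again implies (15).

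By (7), $F\le\Gamma(\bar a)$. The function $\Gamma$ is concave, vanishes at zero, and attains its maximum over $[0,A]$ at $b$. In particular, $\Gamma(\gamma a)\le\gamma\Gamma(a)$ for $\gamma\ge1$. Thus (15) gives $\Delta\le\{1+o(1)\}\Gamma(b)$.

For the lower bound, fix $0<\delta<1$ and take

$$M=\max\Big\{N,\ \Big\lceil\frac m{(1-\delta)A}\Big\rceil\Big\}.$$

Then $a=m/M$ satisfies $a\le(1-\delta)A$ and $(1-\delta)(1-\varepsilon)b\le a\le b$. Apply Lemma 7 with $s=s_*$. By (5),

$$T^{-s_*}=\varepsilon\exp\{-s_*(1+s_*)A/2\}.$$

For large $N$, the last term in Lemma 7 is therefore at most $C\varepsilon a\exp(-\delta s_*A/4)$.

If $s_*=1$, then $s_*A=\log(T/N)$. Otherwise, $s_*A=2d\sqrt{\log N}\ge2\log N$. Hence $s_*A\to\infty$, and that term is $o(\Gamma(a))$. By concavity,

$$\mathrm EF\ge\{1-o(1)\}\Gamma(a)\ge\{1-\delta-o(1)\}\Gamma(b).$$

Letting $\delta$ tend to zero sufficiently slowly completes the proof. □

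**Corollary 9.** (a) *There is an $N_0$ such that* (1) *holds, with absolute constants, for all $N\ge N_0$, $m\ge1$ and $T\ge2$.*

(b) *Fix $0<\beta<1$, and let $T_\beta$ be the least $T$ with $\Delta\ge\beta\Delta_\infty$. Suppose that $N\to\infty$ and $m/N\to\infty$, and put $z=(1-\sqrt{1-\beta})\,m/N$. Then*

$$\log\frac{T_\beta}N\sim\Psi(z):=\begin{cases}z,&z\le2\log N,\\[2pt] z/2+\sqrt{2z\log N}-\log N,&z\ge2\log N.\end{cases}$$

**Proof.** (a) It suffices to bound the ratio of the two sides of (1) away from zero and infinity along every sequence with $N\to\infty$ on which $m/N$ and $T/N$ converge in $[0,\infty]$.

If either limit is zero, use (i). If $T/N\to\infty$, use (iii), together with $\varepsilon b/4\le\Gamma(b)\le\varepsilon b/2$ and $\log(T/N)\le A\le3\log(T/N)$. In the remaining case,

$$\Delta(k,N,k+1)\le\Delta(m,N,T)\le\Delta(\max(m,T),N,T),$$

and both bounds are of order $1/N$ by (ii).

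(b) When $T/N\to\infty$, (iii) gives

$$\Delta/\Delta_\infty=1-\{1-\min(1,NA/m)\}^2+o(1).\tag{16}$$

The leading term equals $\beta$ at $A=z$. By (6), $\log(T/N)=\Psi(A)$. Moreover, $\Psi(0)=0$ and $1/2\le\Psi'\le1$.

Fix a small $\delta>0$ and let $T_\pm=\lceil N\exp\{(1\pm\delta)\Psi(z)\}\rceil$. Then $A\ge(1+\delta/2)z$ at $T_+$, and $A\le(1-\delta/2)z+o(1)$ at $T_-$. By (16) and monotonicity in $T$, we have $T_-<T_\beta\le T_+$ for large $N$. □

## 5. Examples

In all the examples, $N\to\infty$.

**Example 1** *Fixed dimension.* The attainable fraction of $\Delta_\infty$ tends to $\min\{1,(T-1)/m\}$. Thus $m+1$ members are necessary and sufficient for the improvement $m/(4N^2)$ given by Theorem 4 of Fushiki *et al.* (2005). For $m=1$, the two centres $\bar x\pm N^{-1/2}$ attain it.

**Example 2** *Dimension $m=N$.* With $T=m+1$, Theorem 8(ii) gives

$$\Delta/\Delta_\infty\to4\log2-2\approx0.77.$$

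So $m+1$ members no longer suffice. The ordinary parametric bootstrap attains the whole improvement whenever $T/N\to\infty$.

**Example 3** *Dimension $m\sim\gamma N\log N$.* Let $\gamma>0$ and $T=\lceil N^\kappa\rceil$. By (1) and (16), $\Delta\sim\Delta_\infty$ if and only if

$$\kappa\ge\begin{cases}1+\gamma,&\gamma\le2,\\ \gamma/2+\sqrt{2\gamma},&\gamma\ge2.\end{cases}$$

When the inequality is strict, the ordinary parametric bootstrap attains the improvement. The mutual information would suggest the value $\kappa=\gamma/2$, which is too small for every $\gamma$.

**Example 4** *Dimension $m=N^2$.* Here $\Delta_\infty\to1/4$. An ensemble of polynomial size improves the maximum risk by only $O(N^{-1}\log N)$. Half of $\Delta_\infty$ requires

$$\log T_{1/2}\sim(1-2^{-1/2})N/2\approx0.146\,N.$$

## 6. Discussion

We have evaluated the improvement available to an ensemble of given size in the normal mean model. In fixed dimension, a small designed ensemble achieves the whole second-order improvement of bootstrap prediction. Once $T/N\to\infty$, design and weighting give no first-order advantage over independent parametric resampling with a suitable resample size. For ensembles of polynomial size, a fixed fraction of the improvement is attainable exactly when $m=O(N\log N)$.

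In this model the full parametric bootstrap average has a closed form. The results should therefore be read as a limit on general ensemble methods: no theorem covering this model can guarantee a greater uniform improvement from $T$ plug-in distributions. The limit applies to the nonparametric bootstrap, although we have not shown that the nonparametric bootstrap attains it. It concerns the maximum risk, and does not exclude larger improvements by shrinkage near particular parameter values.

When $m$ and $T$ are both of order $N$ and $m<T-1$, we have determined the order of $\Delta$ but not its constant. Corresponding bounds for other models also remain open. The convexity of $\log L$ used in Theorem 2 holds in every natural exponential family, whereas (2) relies on normality.
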